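\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{Identification and estimation of treatment effects in a factor model with unknown outcome scales and a fixed number of time periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper identifies treatment effects in short panels whose untreated outcomes are unknown, period-specific monotone transformations of a linear factor model. Outcomes may be censored, errors may be serially dependent and heteroskedastic, and the number of pre-treatment periods may be as small as the unknown number of factors. No excluded instrument or continuous covariate is needed. Under the rank condition that Fusejima and Ishihara (2025) use on a known scale, we recover the transformations and the entire counterfactual distribution of the treated. The errors must be independent of the loadings and the treatment given the covariates, and their characteristic function must decay at least as fast as $\exp(-c\|u\|^{3/2})$, as it does whenever they contain a nonsingular normal component. The result holds outside a null set of covariate coefficients, which is empty in leading cases. The exponent $3/2$ is sharp. We also give consistent estimators and asymptotically exact intervals for the effect on a single treated unit.
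\end{abstract}

\section{Introduction}

Panel data let a researcher compare treated and untreated units that differ in unobserved ways. Difference in differences (DID) does so when the unobserved differences have a constant effect on the outcome. The linear factor model behind the synthetic control method \citep{adh} lets this effect vary over time, and several recent papers identify the Average Treatment Effect on the Treated (ATT) in that model with a fixed number of periods. These methods take the scale of the outcome as known. A factor model for earnings is not a factor model for log earnings, and neither need hold when earnings are censored. For test scores, no scale is distinguished at all \citep{bl}. The same sensitivity is well known for DID \citep{rs}. Changes in changes \citep{ai} removes it, but only for a scalar unobservable whose distribution within each group is stable over time.

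The problem is acute for the approach of \citet{fi}. They show that nonlinear functions of included covariates can serve as instruments, because the covariates have a linear direct effect and a nonlinear relation to the loadings. But linearity depends on the scale. A wrong scale can create the very nonlinearity that the approach looks for.

In this paper, we show that the scale need not be known. We study the model
\[
Y_{it}(0)=g_t(b_t'Z_i+F_t'\lambda_i+\epsilon_{it}),
\]
where each $g_t$ is an unknown nondecreasing function. We identify the $g_t$ up to the origin and unit of their arguments, the number $r$ of factors, and the joint distribution of the untreated outcomes of the treated group. The ATT and all quantile effects on the treated follow. As on a known scale, $r$ pre-treatment periods can suffice. The covariates may be discrete and may change the whole distribution of the loadings and of the errors. No independence across periods is assumed.

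The key new assumption is that the errors are smooth: their characteristic function is $O(\exp(-c\|u\|^{3/2}))$. Any error vector has this property once an independent nonsingular normal vector, however small, is added to it. We also exclude one degenerate configuration. Whatever the distributions of the loadings and errors, it can occur only for a null set of coefficients $b_t$. Neither condition can be dropped, and identification fails if $3/2$ is replaced by any smaller exponent.

The basic idea is as follows. Plot the distribution function of the outcome at one covariate value against that at another. The resulting curve does not depend on $g_t$, and each candidate scale is a parametrization of it. Smoothness of the errors makes the parametrization extend to the whole complex plane with limited growth. We prove that a nondegenerate curve has at most one such parametrization, up to affine maps. Once the scales are known, the covariates identify the factor structure as in \citet{fi}.

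The estimator follows the same steps. In each period it selects a monotone scale on which the control data are as smooth as possible, and it then applies the instrumental variable step to the rescaled data. With one treated unit, it gives an asymptotically median-unbiased counterfactual and asymptotically exact intervals, whatever the unit's loadings. With many treated units, it gives consistent counterfactual quantiles.

This paper is related to work on linear factor models in short panels, including \citet{als}, \citet{ikm}, \citet{bb} and \citet{ck}, all of which use a known scale. The closest result with unknown transformations is that of \citet{frey}. He requires at least $2r+1$ periods, errors that are independent across periods, strictly increasing transformations and a completeness condition. \citet{ishimaru} identifies treatment effects in a nonseparable model and also relies on independence over time. These results and ours are not nested, since they need neither our smoothness condition nor our rank condition on covariates. Transformation models such as those of \citet{horowitz} and \citet{ckk} use a continuous covariate that is independent of the unobservable, possibly given other covariates. We have no such covariate.

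Our last identification step adapts the DID identity for characteristic functions of \citet{bs}. Our intervals use control residuals in the manner of \citet{ct}. \citet{gll} use growth of entire functions for a different problem, deconvolution with unknown noise. Common inner factors of entire functions are studied by \citet{er}, and our proof uses classical theorems of P\'olya, Wiman and Ahlfors. To our knowledge, the uniqueness of the smooth scale and its threshold $3/2$ are new.

Section \ref{s:set} presents the model, Section \ref{s:id} the identification results and Section \ref{s:est} the estimators. Section \ref{s:sharp} shows that the new assumptions are needed, and Section \ref{s:con} concludes. All proofs are in the Appendix.

\section{Settings}\label{s:set}

Units are observed in periods $t=-T_0,\ldots,T_1$, and $T=T_0+T_1+1$ is fixed. Units with $D_i=1$ are treated from period $0$ on, and units with $D_i=0$ are never treated. We observe $Y_{it}=Y_{it}(1)$ if $D_i=1$ and $t\ge0$, and $Y_{it}=Y_{it}(0)$ otherwise. We also observe time-invariant covariates $Z_i\in\R^d$, whose first element is $1$. Treated potential outcomes are unrestricted. The target is the distribution of $\bm Y_i(0)$ given $D_i=1$ and $Z_i=z$. Throughout, $\bm Y_i(0)$, $\bm X_i$ and $\bm\epsilon_i$ stack all $T$ periods, the subscript $pre$ selects periods $-1,\ldots,-T_0$, and $\ii=\sqrt{-1}$.

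\begin{assumption}\label{a:model}
For every $t$,
\begin{equation}\label{e:model}
Y_{it}(0)=g_t(X_{it}),\qquad X_{it}=b_t'Z_i+F_t'\lambda_i+\epsilon_{it},
\end{equation}
where $g_t:\R\to\R$ is nondecreasing, $b_t\in\R^d$ and $F_t\in\R^r$ are non-random, and $r\ge1$. The distribution of $Y_{it}$ given $D_i=0$ is not concentrated on a countable set.
\end{assumption}

\noindent The functions $g_t$ may have jumps and flat pieces, so mass points at zero and top-coding are allowed. Purely discrete outcomes are not.

\begin{assumption}\label{a:exo}
\textup{(i)} $\bm\epsilon_i$ is independent of $(\lambda_i,D_i)$ given $Z_i$, and $E[\bm\epsilon_i|Z_i]=0$.
\textup{(ii)} $E[\|Z_i\|(\|Z_i\|+\|\lambda_i\|+\|\bm\epsilon_i\|)]<\infty$, $E[Z_iZ_i'|D_i=0]$ is nonsingular, and $(D_i,Z_i)$ has support $\{0,1\}\times\mathcal Z$.
\textup{(iii)} The distributions of $\lambda_i$ given $(D_i,Z_i)=(j,z)$ and of $\bm\epsilon_i$ given $Z_i=z$ are weakly continuous in $z\in\mathcal Z$.
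\textup{(iv)} For each $z$, the characteristic function of $\bm X_{i,pre}$ given $(D_i,Z_i)=(0,z)$ is nonzero on a dense subset of $\R^{T_0}$.
\end{assumption}

\noindent Part (i) strengthens the mean independence of \citet{fi}, because our target is a distribution; see Remark \ref{r:mean}. Part (iii) is automatic when $\mathcal Z$ is finite. Part (iv) is the usual condition for deconvolution and holds, for example, under a finite exponential moment. Selection on $\lambda_i$ is unrestricted, and the loadings of the two groups need not overlap.

\begin{assumption}\label{a:smooth}
There are $C,c>0$ such that, for all $u\in\R^T$ and $z\in\mathcal Z$,
\begin{equation}\label{e:smooth}
\left|E[\exp(\ii u'\bm\epsilon_i)|Z_i=z]\right|\le C\exp(-c\|u\|^{3/2}).
\end{equation}
\end{assumption}

\noindent This is the upper bound in the definition of supersmooth errors \citep{fan}, and the constants need not be known. It holds for normal errors with any nonsingular serial covariance matrix and for finite mixtures of such normals. It is preserved when an arbitrary independent vector is added, so skewness, heavy tails and nonlinear serial dependence are allowed. It fails for pure logistic or Laplace errors.

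\section{Identification}\label{s:id}

\subsection{Intuition for the identification problem}

Let $T_0=r=1$, $T_1=0$ and $Z_i=(1,W_i)'$, with $W_i$ uniform on $\{-1,0,1\}$. Suppose that $\lambda_i=W_i^2$ for controls, that $\lambda_i=1/2$ for treated units, and that $Y_{it}(0)=\lambda_i+\epsilon_{it}$ with independent standard normal errors. On a known scale, $W_i^2$ is a valid and relevant instrument.

Now put $\kappa(x)=x+\sin(2\pi x)/10$. This function is increasing and satisfies $\kappa(x+1)=\kappa(x)+1$. The control outcomes therefore also obey
\[
Y_{i0}=\kappa(\lambda_i+\tilde\epsilon_{i0}),\qquad \tilde\epsilon_{i0}=\kappa^{-1}(\epsilon_{i0}).
\]
This second model fits the data exactly and has the same instrument. Yet its counterfactual $\kappa(1/2+\tilde\epsilon_{i0})$ is not distributed as $1/2+\epsilon_{i0}$. Relevance alone does not determine the counterfactual.

Smoothness separates the two models. Under Assumption \ref{a:smooth}, the functions
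\[
P_{t,z}(x)\equiv\Pr(X_{it}\le x|D_i=0,Z_i=z)
\]
extend to entire functions, that is, functions holomorphic on all of $\C$, and these have limited growth. Writing $\Phi$ for the standard normal distribution function, they are $\Phi(x)$ and $\Phi(x-1)$ in the first model. In the second they are $\Phi(\kappa(x))$ and $\Phi(\kappa(x)-1)$, which grow too fast.

In general, the map between two candidate scales need not be entire, as $\kappa$ is here. We show instead that both families of distribution functions are compositions of one common family of entire functions with inner functions $\psi$ and $\tilde\psi$. The growth bound rules out polynomial inner functions of degree above one. It cannot always rule out non-polynomial ones. For example, if the two distribution functions are $P$ and $P^2$, then the plot of one against the other is a parabola whatever $P$ is. This is the kind of configuration that we exclude.

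\subsection{Main identification results}

We first state the rank condition of \citet{fi} on the latent scale. Let $\beta_t$ be the coefficient in the linear projection of $X_{it}$ on $Z_i$ among controls, and let $\xi_{it}=X_{it}-\beta_t'Z_i$. Define $\eta_i$ from $\lambda_i$ in the same way. For a vector $\omega$ of weight functions, put
\[
\Omega_t=E[\omega(Z_i)\xi_{it}|D_i=0],\qquad \bm H=E[\omega(Z_i)\eta_i'|D_i=0],
\]
$\bm\Omega=(\Omega_{-1},\ldots,\Omega_{-T_0})$ and $\bm F=(F_{-1},\ldots,F_{-T_0})$. Since $E[\bm\epsilon_i|D_i,Z_i]=0$,
\begin{equation}\label{e:xi}
\xi_{it}=F_t'\eta_i+\epsilon_{it},\qquad \Omega_t=\bm HF_t,\qquad \bm\Omega=\bm H\bm F .
\end{equation}

\begin{assumption}\label{a:rank}
For some bounded $\omega$, the matrix $\bm\Omega$ has rank $r$.
\end{assumption}

\noindent Boundedness is no restriction, since weights can be truncated. Under this assumption $\bm H$ has full column rank and $\bm F$ has full row rank. Hence
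\begin{equation}\label{e:f}
\bm\Omega f=\Omega_t\iff \bm Ff=F_t,
\end{equation}
and $F_t^*\equiv\bm\Omega^+\Omega_t$ solves both equations, where $\bm\Omega^+$ is the Moore--Penrose inverse.

We call a family $\{P_z\}$ of distribution functions \emph{degenerate} if there are a non-polynomial entire function $\psi$ and entire functions $Q_z$ such that $P_z=Q_z\circ\psi$ for every $z$.

\begin{assumption}\label{a:nd}
For each $t$, the family $\{P_{t,z}:z\in\mathcal Z\}$ is not degenerate.
\end{assumption}

A \emph{structure} consists of $r$, the $(g_t,b_t,F_t)$ and the joint distribution of all the variables. It is \emph{admissible} if it satisfies Assumptions \ref{a:model}--\ref{a:rank}, with its own constants and weights. Let $\varphi_{j,z}$ and $\varphi^{pre}_{j,z}$ be the characteristic functions of $\bm X_i$ and $\bm X_{i,pre}$ given $(D_i,Z_i)=(j,z)$. Our main result is the following.

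\begin{theorem}\label{t:id}
Let Assumptions \ref{a:model}--\ref{a:nd} hold. Consider any admissible structure, marked by tildes, that generates the same distribution of the observed data.
\begin{enumerate}
\item[(a)] We have $\tilde r=r$. For each $t$ there are $a_t\in\R$ and $c_t>0$ such that $\tilde g_t(a_t+c_tx)=g_t(x)$ for all but countably many $x$.
\item[(b)] For every $z\in\mathcal Z$, the two structures give the same distribution of $\bm Y_i(0)$ given $D_i=1$ and $Z_i=z$.
\end{enumerate}
This distribution is obtained by applying the $g_t$ to the distribution with characteristic function
\begin{equation}\label{e:cf}
\varphi_{1,z}(s)=\varphi_{0,z}(s)\,\frac{\varphi^{pre}_{1,z}(s^*)}{\varphi^{pre}_{0,z}(s^*)},\qquad s^*\equiv s_{pre}+\sum_{t\ge0}s_tF_t^*,
\end{equation}
where the ratio is defined on a dense set of $s\in\R^T$.
\end{theorem}

The competing structure need not satisfy Assumption \ref{a:nd}. The next result shows that this assumption rarely fails.

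\begin{theorem}\label{t:nd}
Let Assumptions \ref{a:model}--\ref{a:rank} hold, and fix $t$.
\begin{enumerate}
\item[(a)] Hold all parts of the structure other than $b_t$ fixed. The values of $b_t$ for which $\{P_{t,z}\}$ is degenerate lie in a countable union of hyperplanes.
\item[(b)] If the median of $P_{t,z}$ is unbounded in $z$, the family is not degenerate.
\item[(c)] Suppose that $F_t\neq0$ and that, for some $\sigma>0$, each $P_{t,z}$ is the convolution of $N(0,\sigma^2)$ with a distribution of bounded support. Then the family is not degenerate.
\end{enumerate}
\end{theorem}

Part (a) needs no further condition on the loadings, errors or covariates. Part (b) covers the simulation design of \citet{fi}. Part (c) covers homoskedastic normal errors with bounded loadings. In that case, if every $F_t$ is nonzero, the rank condition is the only relevance condition needed, exactly as on a known scale.

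\begin{remark}\label{r:mean}
Independence in Assumption \ref{a:exo}(i) is used only to pass smoothness and weak continuity to the conditional distribution of $\bm X_i$, and to derive \eqref{e:cf}. Suppose that we impose those two properties directly and assume only $E[\bm\epsilon_i|D_i,Z_i]=0$. Then Steps 1--3 of the proof still give Theorem \ref{t:id}(a) and identify $F_t^*$. The formula of \citet{fi} for the counterfactual mean then holds on the recovered scale.
\end{remark}

\section{Estimation}\label{s:est}

Let $i=1,\ldots,N_0$ index the controls, and let $\mathbb E_0$ denote an average over them. We normalize each $X_{it}$ to have mean zero and variance one among controls.

\begin{assumption}\label{a:est}
Units are independent, and identically distributed within each group. Each $g_t$ is continuous and strictly increasing, $\bm\epsilon_i$ is independent of $(\lambda_i,D_i,Z_i)$, and $E[X_{it}^4|D_i=0]<\infty$. The researcher knows weights $\omega$ that satisfy Assumption \ref{a:rank} and a bound $K\ge\max_t\|F_t^*\|$.
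\end{assumption}

The first step estimates the scale in each period $t$. For a positive integer $M$, call a nondecreasing function $h$ \emph{$M$-feasible} if $x_i=h(Y_{it})$ satisfies
\[
|\mathbb E_0x_i|\le N_0^{-1/4},\qquad|\mathbb E_0x_i^2-1|\le N_0^{-1/4},\qquad \mathbb E_0x_i^4\le M,
\]
and if, for all rectangles $A\subset\R^d$ and all $u=j/N_0$ with integer $|j|\le N_0^2$,
\begin{equation}\label{e:feas}
\left|\mathbb E_0\,e^{\ii ux_i}1\{Z_i\in A\}\right|\le Me^{-|u|^{3/2}/M}\,\mathbb E_01\{Z_i\in A\}+N_0^{-1/4}.
\end{equation}
Take the smallest $M$ for which a feasible function exists, and let $\hat h_t$ be a measurable choice of one. Put $\hat h_t=0$ if there is no such $M$. The feasible vectors $(x_i)$ depend on the outcomes only through their ranks. Define $\hat X_{it}=\hat h_t(Y_{it})$ and $\hat g_t(x)=\inf\{y:\hat h_t(y)\ge x\}$.

In the second step, compute the sample versions $\hat\beta_t$, $\hat\xi_{it}$, $\hat\Omega_t$ and $\hat{\bm\Omega}$ from the controls, with $\hat X_{it}$ in place of $X_{it}$. Fix $t\ge0$, and for every unit put
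\[
\hat m_i=\hat\beta_t'Z_i+\hat f'\hat{\bm\xi}_{i,pre},\qquad \hat f\in\arg\min_{\|f\|\le K}\|\hat\Omega_t-\hat{\bm\Omega}f\|.
\]
This step does not use $r$.

For a single treated unit $i=0$, let $\hat q_p$ be the $p$th sample quantile of the control residuals $\hat X_{it}-\hat m_i$, and define
\[
\hat Y^{(p)}_{0t}=\hat g_t(\hat m_0+\hat q_p).
\]
With many treated units, let $\hat\phi_j$ be the empirical characteristic function of $\hat m_i$ in group $j$, and let $\hat\phi_X$ be that of $\hat X_{it}$ among controls. Let $\hat\nu$ minimize, to within $1/N_0$,
\begin{equation}\label{e:md}
\int|\phi_\nu(u)\hat\phi_0(u)-\hat\phi_X(u)\hat\phi_1(u)|\,e^{-u^2}du
\end{equation}
over distributions $\nu$ with characteristic function $\phi_\nu$. Write $\hat\nu_p$ for its $p$th quantile.

\begin{theorem}\label{t:est}
Let Assumptions \ref{a:model}--\ref{a:est} hold, let $p\in(0,1)$, and let $N_0\to\infty$.
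\begin{enumerate}
\item[(a)] In every period, $\hat g_t\to g_t$ uniformly on compact sets, almost surely.
\item[(b)] For every value of $(\lambda_0,Z_0)$, $\Pr(Y_{0t}(0)\le\hat Y^{(p)}_{0t}|\lambda_0,Z_0)\to p$.
\item[(c)] Suppose that the number of treated units also tends to infinity. Suppose further that, whenever $\bm Ff=F_t$, the characteristic function of $\beta_t'Z_i+f'\bm\xi_{i,pre}$ among controls is nonzero on a dense set. Then $\hat g_t(\hat\nu_p)$ converges almost surely to the $p$th quantile of $Y_{it}(0)$ given $D_i=1$.
\end{enumerate}
\end{theorem}

By part (b), the interval $[Y_{0t}-\hat Y_{0t}^{(1-\alpha/2)},\,Y_{0t}-\hat Y_{0t}^{(\alpha/2)}]$ covers the effect $Y_{0t}(1)-Y_{0t}(0)$ with probability tending to $1-\alpha$.

\begin{remark}
Theorem \ref{t:est} is a pointwise consistency result, and we claim no rate. Identification rests on analytic continuation, so convergence may be slow, particularly when the covariates take few values. The first step is a nonconvex problem whose computation we do not study.
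\end{remark}

\section{Sharpness of the assumptions}\label{s:sharp}

The following result shows that $3/2$ is the exact threshold in Assumption \ref{a:smooth} and that Assumption \ref{a:nd} cannot be removed. Both parts use two periods, one factor, a covariate with three values and errors that may be heteroskedastic.

\begin{theorem}\label{t:sharp}
In each of the following cases, there are two structures with the same distribution of the observed data and different ATTs.
\begin{enumerate}
\item[(a)] Given any $\gamma\in(0,3/2)$, the first satisfies Assumptions \ref{a:model}--\ref{a:nd}, and the second satisfies them with $\gamma$ in place of $3/2$ in \eqref{e:smooth}.
\item[(b)] Both satisfy Assumptions \ref{a:model}--\ref{a:rank}.
\end{enumerate}
\end{theorem}

The threshold has a simple source. Decay with exponent $\gamma>1$ gives entire distribution functions whose order of growth is at most $\gamma/(\gamma-1)$. An entire distribution function has order at least one. The simplest nonlinear increasing polynomial is a cubic, and substituting it triples the order. There is room for this exactly when $\gamma/(\gamma-1)>3$, that is, when $\gamma<3/2$.

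\section{Conclusion}\label{s:con}

We have shown that treatment effects in a short-panel factor model can be identified without knowing the scale on which the model holds. The result has the invariance of changes in changes, while allowing several factors, serially dependent errors and censoring. It needs no more pre-treatment periods or covariate values than the approach of \citet{fi} needs on a known scale.

The main price is smoothness of the errors, and we have found exactly how much is needed. Rates of convergence and bounds for discrete outcomes remain open. So does the question of whether less smoothness suffices when the errors are independent of the covariates.

\appendix

\section{Proofs of the main results}

The proofs use Lemmas \ref{l:smooth}--\ref{l:shift} in Appendix \ref{s:pre} and Lemmas \ref{l:classic} and \ref{l:factor} in Appendix \ref{s:aux}. We drop the unit index where possible. A distribution function on $\R$ is called \emph{smooth} if its characteristic function is bounded by $C\exp(-c|u|^{3/2})$ for some $C,c>0$.

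By Assumptions \ref{a:exo}(i) and \ref{a:smooth}, each $\varphi_{j,z}$ obeys the bound \eqref{e:smooth}. Thus the $P_{t,z}$ are smooth, with common constants. By Fourier inversion, the conditional densities of $\bm X$ and $\bm X_{pre}$ extend to entire functions.

\begin{proof}[Proof of Theorem \ref{t:id}]
Conditional probabilities of rectangles are continuous in $z$ by Assumption \ref{a:exo}(iii). So the conditional distributions of the observed untreated outcomes agree in the two structures at every $z\in\mathcal Z$.

\emph{Step 1: the scales.} Fix $t$. Put $h_t(y)=\sup\{x:g_t(x)\le y\}\in[-\infty,\infty]$, and define $\tilde h_t$ likewise. The events $\{Y_t(0)\le y\}$ and $\{X_t\le h_t(y)\}$ differ by a null set. Hence
\begin{equation}\label{e:pp}
P_{t,z}(h_t(y))=\tilde P_{t,z}(\tilde h_t(y))\quad\text{for all }y\text{ and }z.
\end{equation}
The set $S_t=h_t(\R)\cap\R$ is uncountable. Otherwise the distribution function of $Y_t$ among controls would take countably many values, so its jumps would sum to one, contrary to Assumption \ref{a:model}.

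Fix $z_0$ and let $k=\tilde P_{t,z_0}^{-1}\circ P_{t,z_0}$. By Lemma \ref{l:smooth}(a), $k$ is an increasing homeomorphism of $\R$. Equation \eqref{e:pp} at $z_0$ gives $\tilde h_t=k\circ h_t$, with $k(\pm\infty)=\pm\infty$. Therefore $P_{t,z}=\tilde P_{t,z}\circ k$ on $S_t$ for every $z$. Lemma \ref{l:rigid} gives $k(x)=a_t+c_tx$.

Replace $\tilde X_t$ by $(\tilde X_t-a_t)/c_t$ and adjust $\tilde g_t$ accordingly. This preserves admissibility, because $Z$ contains a constant. Now $\tilde h_t=h_t$. If $g_t(x)\ne\tilde g_t(x)$, take a rational $y$ strictly between these values. Then $x$ lies between $h_t(y)$ and $\tilde h_t(y)$, so $x=h_t(y)$. There are only countably many such $x$.

\emph{Step 2: the latent distributions.} Given $(D,Z)=(0,z)$, the vectors $\bm X$ and $\tilde{\bm X}$ assign the same probability to every rectangle with corners in $\prod_tS_t$. Fix one such corner. The integral of the difference of the two densities from that corner to $x$ is entire in $x$ and vanishes on $\prod_tS_t$. Each $S_t$ has a finite accumulation point. The identity theorem, applied one coordinate at a time, shows that the integral vanishes everywhere. Thus $\tilde\varphi_{0,z}=\varphi_{0,z}$. The same argument gives $\tilde\varphi^{pre}_{1,z}=\varphi^{pre}_{1,z}$.

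\emph{Step 3: the factors.} By Step 2, any bounded $\omega$ gives the same $\bm\Omega$ and $\Omega_t$ in both structures. By \eqref{e:xi}, the weights of the true structure give $r=\operatorname{rank}\bm\Omega\le\tilde r$. The weights of the other structure give $\tilde r\le r$. This completes part (a). It also shows that the true weights satisfy Assumption \ref{a:rank} in both structures. By \eqref{e:f}, $\bm FF_t^*=F_t$ and $\tilde{\bm F}F_t^*=\tilde F_t$.

\emph{Step 4: the counterfactual.} We have $\sum_ts_tF_t=\bm Fs^*$. By Assumption \ref{a:exo}(i), each of $\varphi_{j,z}(s)$ and $\varphi^{pre}_{j,z}(s^*)$ is therefore the product of
\[
E[\exp(\ii\lambda'\bm Fs^*)|D=j,Z=z]
\]
and a term that does not depend on $j$. Hence
\[
\varphi_{1,z}(s)\,\varphi^{pre}_{0,z}(s^*)=\varphi_{0,z}(s)\,\varphi^{pre}_{1,z}(s^*).
\]
By Step 3, the same identity holds in the other structure with the same $s^*$. The linear map $s\mapsto s^*$ is onto, so Assumption \ref{a:exo}(iv) gives $\varphi^{pre}_{0,z}(s^*)\neq0$ for a dense set of $s$. This proves \eqref{e:cf}. By Step 2 and continuity, $\tilde\varphi_{1,z}=\varphi_{1,z}$. This distribution has a density, and $\tilde g_t=g_t$ off a countable set, so part (b) follows.
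\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nd}]
We drop the index $t$ from $P_{t,z}$.

(a) By Assumption \ref{a:rank}, $\mathcal Z$ contains two points $z_0\ne z_1$. Let $R_j$ be the distribution function of $F_t'\lambda+\epsilon_t$ given $(D,Z)=(0,z_j)$. It is smooth and does not depend on $b_t$, and $P_{z_j}(x)=R_j(x-b_t'z_j)$. If the family is degenerate, then so is $\{R_0,R_1(\cdot-\Delta)\}$ with $\Delta=b_t'(z_1-z_0)$. By Lemma \ref{l:shift}, $\Delta$ lies in a fixed countable set.

(b) Suppose that $P_z=Q_z\circ\psi$ for all $z$, with $\psi$ non-polynomial. By Lemma \ref{l:smooth}(c), $\psi(\R)$ is bounded and $\psi$ has limits $w_\pm$ at $\pm\infty$. By Picard's theorem, $\psi(\C)$ contains a circle that encloses the closure of $\psi(\R)$. Since $\psi$ is an open map, this circle lies in the image of a compact set. On that compact set the $P_z$ are uniformly bounded, by Lemma \ref{l:smooth}(a). So the $Q_z$ are uniformly bounded on the circle.

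By Cauchy's formula, the $Q_z$ have a common Lipschitz constant $L$ on the closure of $\psi(\R)$. Since $Q_z(w_-)=0$ and $Q_z(w_+)=1$,
\[
P_z(x)\le L|\psi(x)-w_-|,\qquad 1-P_z(x)\le L|\psi(x)-w_+|
\]
for all $z$ and real $x$. Hence the medians are bounded.

(c) If all the $P_z$ were equal, then $E[\xi_t|D=0,Z]=0$ and $\Omega_t=0$. But $\Omega_t=\bm HF_t\ne0$. So the family has two distinct members $P_0$ and $P_1$. Suppose that $P_j=Q_j\circ\psi$ with $\psi$ non-polynomial.

The ratio $Q_1'/Q_0'$ is meromorphic at $w_-$. After exchanging labels if necessary, it is holomorphic there, with value $a$. By Lemma \ref{l:smooth}(c) and the normal tail of $P_0$, we have $|\psi(x)-w_-|=O(e^{-\delta x^2})$ as $x\to-\infty$, for some $\delta>0$. Therefore
\[
P_1'(x)-aP_0'(x)=O(e^{-\delta x^2})\,P_0'(x).
\]
Each function $e^{x^2/(2\sigma^2)}P_j'(x)$ is the Laplace transform of a compactly supported measure, so it is entire and of exponential type. Thus $e^{x^2/(2\sigma^2)}(P_1'(x)-aP_0'(x))$ is of exponential type and decays faster than any exponential along the negative axis. By Lemma \ref{l:classic}(d), it vanishes identically. Integrating gives $a=1$ and $P_1=P_0$, a contradiction.
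\end{proof}

\begin{proof}[Proof of Theorem \ref{t:est}]
(a) We first show that the true scale is feasible. Fix $u$, and consider the functions $\cos(uX_t)1\{Z\in A\}$ and $\sin(uX_t)1\{Z\in A\}$ as $A$ ranges over rectangles. Rectangles select polynomially many subsets of a sample. By symmetrization and Hoeffding's inequality \citep[Chapter II]{pollard}, the probability that some sample mean differs from its expectation by more than $N_0^{-1/3}$ is at most a polynomial in $N_0$ times $\exp(-c'N_0^{1/3})$, with $c'>0$ free of $u$.

A union bound over the grid and the Borel--Cantelli lemma show that $x_i=X_{it}$ eventually satisfies \eqref{e:feas} with a fixed large $M_0$, almost surely. It eventually satisfies the moment constraints too, by the laws of large numbers and of the iterated logarithm. So the selected $M$ is eventually at most $M_0$. Fix a sample path on which this holds, and on which the empirical distributions and the sample moments used below converge.

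The empirical distributions of $(\hat X_{it},X_{it},Z_i)$ are tight. From any subsequence, extract another along which $M$ is constant and they converge weakly to the distribution of some $(X^\circ,X_t,Z)$. The bound on fourth moments gives $E[X^\circ]=0$ and $E[(X^\circ)^2]=1$. For every $u$ and every rectangle whose boundary has probability zero, \eqref{e:feas} gives
\begin{equation}\label{e:lim}
\left|E[e^{\ii uX^\circ}1\{Z\in A\}]\right|\le Me^{-|u|^{3/2}/M}\Pr(Z\in A).
\end{equation}
In particular, $X^\circ$ has a smooth distribution function.

Comonotonicity is preserved under weak limits, and both marginal distribution functions are continuous and strictly increasing. So $X^\circ=k(X_t)$ for an increasing homeomorphism $k$. Shrink $A$ to a point $z\in\mathcal Z$ in \eqref{e:lim} and use Assumption \ref{a:exo}(iii). This shows that every $P_{t,z}\circ k^{-1}$ is smooth. By Lemma \ref{l:rigid}, $k$ is affine, and by the normalization it is the identity. Since the subsequence was arbitrary and fourth moments are bounded,
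\begin{equation}\label{e:l2}
\mathbb E_0(\hat X_{it}-X_{it})^2\to0 .
\end{equation}
The function $\hat h_t\circ g_t$ is nondecreasing, and $X_t$ gives positive probability to every open interval. Hence \eqref{e:l2} implies $\hat h_t(g_t(x))\to x$ for every $x$, and so uniformly on compact sets. If $x_1<x<x_2$, then eventually $g_t(x_1)\le\hat g_t(x)\le g_t(x_2)$. Monotonicity and the continuity of $g_t$ now give (a).

(b) By \eqref{e:l2} and the Cauchy--Schwarz inequality, $\hat\beta_t$, $\hat\Omega_t$ and $\hat{\bm\Omega}$ converge to their population values. From any subsequence, extract another along which $\hat f\to f$. Comparing the criterion with its value at $F_t^*$ gives $\bm\Omega f=\Omega_t$, so $\bm Ff=F_t$. Put $m_i=\beta_t'Z_i+f'\bm\xi_{i,pre}$. By \eqref{e:xi}, in both groups,
\[
e_i\equiv X_{it}-m_i=\epsilon_{it}-f'\bm\epsilon_{i,pre}.
\]
This variable is independent of $(\lambda_i,D_i,Z_i)$ and has a smooth distribution function. Let $q_p$ be its $p$th quantile.

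The mean squared difference between the control residuals and the $e_i$ tends to zero, so $\hat q_p\to q_p$. Also $\hat m_0\to m_0$ for every value of the treated unit's variables. Hence $\hat Y_{0t}^{(p)}\to g_t(m_0+q_p)$, while $Y_{0t}(0)=g_t(m_0+e_0)$. Given the controls and $(\lambda_0,Z_0)$, the probability in (b) therefore tends to $\Pr(e_0\le q_p)=p$. The limit does not depend on the subsequence, and dominated convergence gives (b).

(c) Work along the same subsequence. Then $\hat\phi_0$, $\hat\phi_1$ and $\hat\phi_X$ converge pointwise to their population versions $\phi_0$, $\phi_1$ and $\phi_X$. Let $\nu$ be the distribution of $X_t$ given $D=1$. With $U=\beta_t'Z+F_t'\eta$, we have $X_t=U+\epsilon_t$ and $m=U+f'\bm\epsilon_{pre}$. Independence gives $\phi_\nu\phi_0=\phi_X\phi_1$.

So \eqref{e:md} tends to zero at $\nu$, and hence at $\hat\nu$. It follows that $\phi_{\hat\nu}\to\phi_\nu$ locally in measure on $\{\phi_0\neq0\}$. This set contains a neighborhood of zero, so the $\hat\nu$ are tight by L\'evy's truncation inequality. It is also open and dense, so every weak limit equals $\nu$. The distribution function of $\nu$ is strictly increasing, so $\hat\nu_p$ converges to its $p$th quantile. Part (a) completes the proof.
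\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Let $T_0=r=1$, $T_1=0$ and $Z=(1,W)'$, with $W$ uniform on $\{-1,0,1\}$ and independent of $D$. Put $\lambda=W^2$ if $D=0$ and $\lambda=1$ if $D=1$. Let $Y_{-1}=X_{-1}=\lambda+\epsilon_{-1}$, with $\epsilon_{-1}$ standard normal and independent of the other primitives. Set $Y_0(1)=0$.

Take an increasing continuous function $g$, and continuous distribution functions $R_0,R_1$ with means $\mu_0,\mu_1$. Set $g_0=g$, $b_0=(\mu_0,0)'$ and $F_0=\mu_1-\mu_0$. Given $(D,W)$ with $W^2=j$, let $\epsilon_0+\mu_j$ have distribution function $R_j$. Assumptions \ref{a:model}, \ref{a:exo} and \ref{a:rank} hold, the last with $\omega=W^2$.

The distribution of the data depends on $(g,R_0,R_1)$ only through the distributions of $g(V)$ for $V\sim R_0$ and $V\sim R_1$. Treated units with $W^2=1$ have the same untreated distribution as the corresponding controls. Those with $W=0$ have counterfactual mean
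\[
\theta=E[g(V+\mu_1-\mu_0)],\qquad V\sim R_0 .
\]
It suffices to find observationally equivalent triples with different values of $\theta$.

(a) For $\rho>1$, let $\mathcal S_\rho$ be the class of entire functions such that
\[
|p(x+\ii y)|\le C\exp(-a|x|^\rho+A|y|^\rho)
\]
for some positive constants \citep{gs}. The Fourier transform maps $\mathcal S_\rho$ into $\mathcal S_{\rho/(\rho-1)}$. To see this, shift the contour of integration to height $y$. The transform at $u+\ii v$ is then bounded by $Ce^{-uy+A|y|^\rho}\int e^{-vx-a|x|^\rho}dx$, and we minimize over $y$.

The class is closed under products, real translations and multiplication by polynomials. Moreover, a continuous function of $(x,y)$ that is positively homogeneous of degree $\rho$ and negative at $(\pm1,0)$ is at most $-a|x|^\rho+A|y|^\rho$ for some $a,A>0$. Hence $e^{-x^{2n}}\in\mathcal S_{2n}$, and $p\in\mathcal S_\rho$ implies $p(x^3)\in\mathcal S_{3\rho}$.

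Let $p$ be the square of the Fourier transform of $e^{-x^{2n}}$, normalized to integrate to one. It is a symmetric density in $\mathcal S_\rho$ with $\rho=2n/(2n-1)$. Let $R$ be its distribution function, and consider
\begin{align*}
&g(x)=x,&&R_j(x)=R(x-j\Delta),\\
&\tilde g(x)=x^3,&&\tilde R_j(x)=R(x^3-j\Delta).
\end{align*}
These triples are observationally equivalent. The characteristic functions of the $R_j$ decay with exponent $2n$. The densities of the $\tilde R_j$ lie in $\mathcal S_{3\rho}$, so their characteristic functions decay with exponent $6n/(4n+1)$. Choose $n$ so that this exceeds $\gamma$.

The first triple has $\theta=\Delta$. For the second, let $V\sim R$ and $\delta=E[(V+\Delta)^{1/3}]$. By symmetry,
\[
\tilde\theta=E[(V^{1/3}+\delta)^3]=\delta^3+3\delta E[|V|^{2/3}].
\]
Since $|(1+v)^{1/3}-1|\le4|v|/3$ for all real $v$, we have $\delta^3=\Delta+O(1)$ as $\Delta\to\infty$. So $\tilde\theta-\theta\to\infty$. By Lemma \ref{l:shift}, we can choose $\Delta$ such that $\tilde\theta\neq\theta$ and $\{R_0,R_1\}$ is not degenerate.

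It remains to check that $\{\tilde R_0,\tilde R_1\}$ is not degenerate. Suppose that $\tilde R_j=Q_j\circ\psi$ with $\psi$ non-polynomial. Apply Lemma \ref{l:factor} to $\{R_j\}$ and $\{Q_j\}$, with $k(x)=\psi(x^{1/3})$ near $x=1$. The inner function of $\{R_j\}$ is affine by nondegeneracy and Lemma \ref{l:smooth}(b). So $Q_0=R_0\circ\psi_1$ for a nonconstant entire $\psi_1$. Then $\tilde R_0=R_0\circ(\psi_1\circ\psi)$ has finite order and a non-polynomial inner function. But $R_0$ has positive order by Lemma \ref{l:classic}(c), which contradicts Lemma \ref{l:classic}(a).

(b) Let $R$ be the distribution function of $V=N+aB$, where $N$ is standard normal and $B$ is an independent fair sign. Take $g=R$, $R_0=R$ and $R_1=R^2$. The observed distributions are those of one uniform variable and of the maximum of two, whatever $a$ is.

Let $V'=N'+aB'$ be an independent copy of $V$. Then $R^2$ is the distribution function of $\max(V,V')$, which is the sum of $(N+N')/2$ and an independent variable. So Assumption \ref{a:smooth} holds. Finally,
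\[
\theta=\Pr\left(V'-V\le E|V'-V|/2\right).
\]
This equals $\Phi(1/\sqrt{2\pi})<0.66$ at $a=0$ and tends to $3/4$ as $a\to\infty$.
\end{proof}

\section{Preliminary Lemmas}\label{s:pre}

The first lemma describes the possible inner functions of a smooth distribution function. The second is the uniqueness of the smooth scale. The third shows that a shift almost always removes degeneracy.

\begin{lemma}\label{l:smooth}
Let $P$ be a smooth distribution function with constants $(C,c)$.
\begin{enumerate}
\item[(a)] $P$ is strictly increasing and extends to an entire function with
\begin{equation}\label{e:growth}
|P(x+\ii y)|\le A\exp(A|y|^3),
\end{equation}
where $A$ depends only on $(C,c)$. For each $y$, $P(x+\ii y)$ tends to $0$ as $x\to-\infty$ and to $1$ as $x\to\infty$.
\item[(b)] If $P=Q\circ\psi$ with $Q$ entire and $\psi$ a polynomial, then $\psi$ has degree one.
\item[(c)] Let $P=Q\circ\psi$ with $Q,\psi$ entire and $\psi$ non-polynomial. Then $\psi$ has finite order, is bounded on $\R$, and has limits $w_\pm$ as $x\to\pm\infty$. There are an integer $m\geq1$ and a function $\chi$, biholomorphic near $w_-$ with $\chi(w_-)=0$, such that $\chi(\psi(x))=P(x)^{1/m}$ for all sufficiently negative $x$.
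\end{enumerate}
\end{lemma}

\begin{proof}
(a) Young's inequality gives $|uy|\le(c/2)|u|^{3/2}+A_1|y|^3$. So Fourier inversion defines an entire density with $|P'(x+\ii y)|\le A_2\exp(A_1|y|^3)$. Integrating along vertical segments gives \eqref{e:growth}. By the Riemann--Lebesgue lemma and dominated convergence, $P(x+\ii y)-P(x)\to0$ as $|x|\to\infty$. A nonconstant, analytic, nondecreasing function is strictly increasing.

(b) Let $n$ be the degree. If $n=2$, then $P(x)=P(w-x)$ for some $w\in\C$ and all $x$. Letting $x\to\infty$ contradicts (a).

Suppose that $n\ge3$. After rescaling $Q$, we may take $\psi$ to be monic. The function $Q$ tends to $0$ and to $1$ along the two ends of the curve $\psi(\R)$, and both ends go to infinity. By Lemma \ref{l:classic}(c), we have a contradiction once we show that $Q$ has exponential type zero.

Every $w$ has a preimage under $\psi$ of modulus $O(1+|w|^{1/n})$. So \eqref{e:growth} gives $\log|Q(w)|\le A_3(1+|w|^{3/n})$. This settles $n\geq4$, and for $n=3$ it shows that $Q$ is of exponential type.

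For $n=3$ and $R\to\infty$, the point $\pm Re^{\ii\vartheta}$ has a preimage $\pm R^{1/3}e^{\ii\vartheta/3}+O(1)$. By \eqref{e:growth}, the indicator $I$ of $Q$ satisfies
\[
\max\{I(\vartheta),I(\vartheta+\pi)\}\le A|\sin(\vartheta/3)|^3 .
\]
Every point $(a,b)$ of the set $\mathcal K$ in Lemma \ref{l:classic}(d) thus has $|a\cos\vartheta+b\sin\vartheta|\le A|\vartheta|^3$. Setting $\vartheta=0$ gives $a=0$, and letting $\vartheta\to0$ then gives $b=0$. So $Q$ has type zero.

(c) By Lemma \ref{l:classic}(a), $\psi$ has finite order and $Q$ has order zero. By Lemma \ref{l:classic}(b), $|Q|>1$ on some circle enclosing $\psi(0)$. The connected set $\psi(\R)$ cannot meet this circle, so it is bounded. The cluster set of $\psi$ at $-\infty$ is connected and lies in the discrete set $Q^{-1}(0)$. It is therefore a single point $w_-$. The same argument applies at $+\infty$.

Near $w_-$, write $Q=\chi^m$ with $\chi$ biholomorphic. For sufficiently negative $x$, the ratio $\chi(\psi(x))/P(x)^{1/m}$ is continuous and is an $m$th root of unity. It is constant, and we absorb it into $\chi$.
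\end{proof}

\begin{lemma}\label{l:rigid}
Let $\{P_z\}$ and $\{\tilde P_z\}$ be families of smooth distribution functions, and suppose that the first is not degenerate. Let $k=\tilde P_{z_0}^{-1}\circ P_{z_0}$ for some $z_0$. If there is an uncountable set $S\subset\R$ on which $P_z=\tilde P_z\circ k$ for all $z$, then $k$ is affine.
\end{lemma}

\begin{proof}
The real zeros of $\tilde P_{z_0}'$ have no finite accumulation point. So $k$ is real analytic on countably many open intervals whose union has countable complement. One of these intervals contains uncountably many points of $S$, and hence an accumulation point of $S$. On a complex disc $J$ around that point, $k$ is holomorphic, and the identity theorem gives $P_z=\tilde P_z\circ k$ for all $z$.

Lemma \ref{l:factor} now gives $P_z=Q_z\circ\psi$ and $\tilde P_z=Q_z\circ\tilde\psi$, with $\psi=\tilde\psi\circ k$ on $J$. By nondegeneracy, $\psi$ is a polynomial. By Lemma \ref{l:smooth}(b), it is affine.

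So $Q_{z_0}=P_{z_0}\circ\psi^{-1}$ has positive order, by Lemma \ref{l:classic}(c). Since $\tilde P_{z_0}$ has finite order, Lemma \ref{l:classic}(a) shows that $\tilde\psi$ is a polynomial. It too is affine by Lemma \ref{l:smooth}(b).

Thus $k(x)=a+cx$ on $J$, and $a$ and $c$ are real because $k$ is real on $J\cap\R$. The identity $P_{z_0}(x)=\tilde P_{z_0}(a+cx)$ extends to all $x$, so $k(x)=a+cx$ on $\R$.
\end{proof}

\begin{lemma}\label{l:shift}
If $R_0$ and $R_1$ are smooth, then $\{R_0,R_1(\cdot-\Delta)\}$ is degenerate for at most countably many $\Delta\in\R$.
\end{lemma}

\begin{proof}
Suppose that $R_0=Q_0\circ\psi$ and $R_1(\cdot-\Delta)=Q_1\circ\psi$, with $\psi$ non-polynomial. If $\psi'(w)=0$ for some $w\in\C$, then $R_0'(w)=R_1'(w-\Delta)=0$. So $\Delta$ is the difference of a zero of $R_0'$ and a zero of $R_1'$, and there are only countably many such differences.

Otherwise $\psi'$ has finite order and no zeros. Then $\psi'=e^q$ for a nonconstant polynomial $q$, by Hadamard's theorem. Differentiating the identity in Lemma \ref{l:smooth}(c) shows that $\chi'(\psi(x))\psi'(x)$ is real and positive for sufficiently negative $x$. Since $\chi'(\psi(x))$ has a nonzero limit, $\exp(\ii\operatorname{Im}q(x))$ converges as $x\to-\infty$. Hence the polynomial $\operatorname{Im}q$ is constant on $\R$.

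Writing $q_1=\operatorname{Re}q$ on $\R$, we obtain $|\psi(x)-w_-|=\int_{-\infty}^xe^{q_1(v)}dv$. This is bounded, so $q_1$ has even degree at least two and a negative leading coefficient. If $Q_j$ vanishes to order $m_j\ge1$ at $w_-$, then as $x\to-\infty$,
\begin{align*}
\log R_0(x)&=m_0\,q_1(x)+O(\log|x|),\\
\log R_1(x)&=m_1\,q_1(x+\Delta)+O(\log|x|).
\end{align*}
The average of the complex roots of a polynomial depends only on its degree and the ratio of its two leading coefficients. So $R_0$ determines this average for $q_1$, and $R_1$ determines it for $q_1(\cdot+\Delta)$. The difference of the two averages is $\Delta$. Thus at most one $\Delta$ arises in this case.
\end{proof}

\section{Auxiliary Lemmas}\label{s:aux}

For an entire function $Q$, write $M_Q(R)=\max_{|w|=R}|Q(w)|$. The order of a nonconstant $Q$ is $\limsup_{R\to\infty}\log\log M_Q(R)/\log R$. We say that $Q$ is of exponential type if its type, $\limsup_{R\to\infty}R^{-1}\log M_Q(R)$, is less than infinity.

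The next lemma collects classical results. Part (a) is due to \citet{polya}, and part (c) is the Denjoy--Carleman--Ahlfors theorem \citep{ahlfors}. Parts (b) and (d) are Wiman's theorem and the indicator diagram theorem; see \citet[Chapters 3 and 5]{boas}.

\begin{lemma}\label{l:classic}
Let $Q$ and $\psi$ be entire functions.
\begin{enumerate}
\item[(a)] If $Q$ is nonconstant, $\psi$ is not a polynomial and $Q\circ\psi$ has finite order, then $\psi$ has finite order and $Q$ has order zero.
\item[(b)] If $Q$ is nonconstant and has order below $1/2$, then $\limsup_{R\to\infty}\min_{|w|=R}|Q(w)|=\infty$.
\item[(c)] If $Q$ has two distinct finite limits along two curves that go to infinity, then $\liminf_{R\to\infty}R^{-1}\log M_Q(R)>0$.
\item[(d)] If $Q\not\equiv0$ is of exponential type, there is a nonempty compact convex set $\mathcal K\subset\R^2$ such that its indicator satisfies
\[
I(\vartheta)\equiv\limsup_{R\to\infty}\frac{\log|Q(Re^{\ii\vartheta})|}{R}=\max_{(a,b)\in\mathcal K}(a\cos\vartheta+b\sin\vartheta).
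\]
In particular, $I$ is finite. The type of $Q$ is $\max_\vartheta I(\vartheta)$.
\end{enumerate}
\end{lemma}

The last lemma is closely related to the common right factors of \citet{er}. Its proof is the classical construction of an analytic configuration \citep{weyl}, which we give for an arbitrary family of functions.

\begin{lemma}\label{l:factor}
Let $\{P_z\}$ and $\{\tilde P_z\}$ be families of nonconstant entire functions. Suppose that $P_z=\tilde P_z\circ k$ for all $z$ on a disc $J$ where $k$ is holomorphic. Then there are entire functions $\psi$, $\tilde\psi$ and $Q_z$ such that $P_z=Q_z\circ\psi$ and $\tilde P_z=Q_z\circ\tilde\psi$ for all $z$, and $\psi=\tilde\psi\circ k$ on $J$.
\end{lemma}

\begin{proof}
Fix an index $z_0$. An \emph{element} is a family $e=(e_z)$ of nonconstant holomorphic functions on a common disc around $0$. Two elements are \emph{equivalent} if they differ near $0$ by a biholomorphic change of variable that fixes $0$. An element is \emph{primitive} if $s\mapsto e(s)$ is injective near $0$. Every element is equivalent to one in the normal form $e_{z_0}(s)=a+s^m$.

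\emph{Reduction to primitive elements.} We claim that every element can be written near $0$ as $e^*\circ\pi$, with $e^*$ primitive, $\pi$ holomorphic and $\pi(0)=0$. We also claim that $e^*$ is unique up to equivalence.

Take $e$ in normal form. The $m$th roots of unity $\zeta$ with $e(\zeta s)\equiv e(s)$ form a group, of order $l$ say. So $e(s)=e^*(s^l)$ for an element $e^*$. For each of the finitely many other roots $\zeta$, we have $e(\zeta s)\ne e(s)$ on a punctured disc. Since $e(s')=e(s)$ forces $s'=\zeta s$ for some $m$th root $\zeta$, the element $e^*$ is primitive.

For uniqueness, suppose that $e^*\circ\pi=e^{**}\circ\pi_1$ with both outer elements primitive. Then $\pi$ and $\pi_1$ have the same fibers near $0$, so $\pi_1=\tau\circ\pi$ for an injective map $\tau$. This map is continuous because $\pi$ is open, and it is holomorphic away from $0$. Hence it is biholomorphic, which proves the claim.

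\emph{The surface.} Let $\mathcal R$ be the set of equivalence classes $[e]$ of primitive elements. If $e$ is injective on a disc, then $\iota_e(s)=[e(s+\cdot)]$ maps that disc injectively into $\mathcal R$. If $\iota_e(s)=\iota_{\bar e}(\bar s)$, then $e=\bar e\circ\tau$ near $s$ for a biholomorphic $\tau$, and so $\iota_e=\iota_{\bar e}\circ\tau$ there. The maps $\iota_e$ therefore define a holomorphic atlas. In it, each function $\phi_z([e])=e_z(0)$ is holomorphic.

To see that $\mathcal R$ is Hausdorff, suppose that every neighborhood of $[e]$ meets every neighborhood of $[\bar e]$. By continuity of $\phi_{z_0}$, we can take $e_{z_0}(s)=a+s^m$ and $\bar e_{z_0}(s)=a+s^n$ with the same $a$. Near some small $s\ne0$ we have $e=\bar e\circ\tau$, and hence $\tau(s)^n=s^m$. Substituting $s=v^n$ gives $e(v^n)=\bar e(\zeta v^m)$ for a root of unity $\zeta$. This holds on an open set, and so on a disc around $0$. The uniqueness claim gives $[e]=[\bar e]$. Thus each component of $\mathcal R$ is a Riemann surface.

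\emph{The factorization.} For $x\in\C$, write $(P_z(x+\cdot))_z=e^*\circ\pi$ and put $\Psi(x)=[e^*]$. For small $s$ we have $\Psi(x+s)=\iota_{e^*}(\pi(s))$. So $\Psi:\C\to\mathcal R$ is holomorphic, and $P_z=\phi_z\circ\Psi$. Define $\tilde\Psi$ from $\{\tilde P_z\}$ in the same way. By the uniqueness claim, $\Psi=\tilde\Psi\circ k$ on $J$. Both maps therefore take values in one component $\mathcal R_0$.

By the uniformization theorem, the universal cover of $\mathcal R_0$ is the sphere, the disc or the plane. It is not the sphere, because $\phi_{z_0}$ is a nonconstant holomorphic function. It is not the disc, because a lift of $\Psi$ would contradict Liouville's theorem. So there is a holomorphic covering $\varpi:\C\to\mathcal R_0$. Choose lifts $\psi$ and $\tilde\psi$ of $\Psi$ and $\tilde\Psi$ such that $\psi=\tilde\psi\circ k$ at one point of $J$. By uniqueness of lifts, this holds on all of $J$. Setting $Q_z=\phi_z\circ\varpi$ completes the proof.
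\end{proof}

\end{document}
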